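# A Short Hardness Proof for Flows with Losses and Improvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study flows in networks where each node passes on only a fraction of what it receives, and where a limited budget can be spent on raising these fractions. Goerigk and Ndiaye showed that deciding whether a given amount of flow can reach the sink is strongly NP-complete, even for unit improvement costs. Their proof builds an assignment network from an instance of 3-partition.

We give a simpler proof by a reduction from vertex cover. The network is the input graph itself together with a source and a sink, all inner nodes have the same loss and the same improvement, and the analysis rests on one tight inequality.

The same argument works for any fixed rational fractions $0<\alpha<\beta\le 1$ before and after improvement, even if the network without source and sink is planar and each inner node has at most three inner neighbors.

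**Keywords:** network flow; flow with losses; network improvement; NP-completeness; vertex cover

## 1 Introduction

Flows that shrink on their way through a network are a classical topic in combinatorial optimization, see, e.g., [Rad98, Way99]. In evacuation planning, the losses describe the danger at a location, and a planner would like to know which locations should be made safer.

Goerigk and Ndiaye [GN16] modeled this question as the problem of *flow with losses and improvements* (FLI). They proved it to be strongly NP-complete, even for unit costs (Theorems 1 and 2 of their paper). Their reduction starts from 3-partition with $3N$ numbers and uses one improvable node for each of the $3N^2$ pairs of a number and a set. A counting argument on the budget then shows that no number is split between sets. We know of no other published proof of their theorem.

Covering problems are a standard source of hardness in related models without losses. For flows with fixed costs and for capacity improvement, see [GJ79, Problem ND32] and [KNS⁺99]. Closest to our setting is the work of Charikar et al. [CNRZ18] on buying processing capacity at nodes, which contains hardness results based on maximum coverage and on vertex cover. The usual construction in this area has one layer of nodes for sets and another for elements. It can be adapted to FLI (see Section 4.2), but the losses allow us to do without the second layer.

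Two ingredients of our reduction have appeared in other contexts. Goldberg [Gol84] computes densest subgraphs by attaching a source and a sink to every vertex of a graph, using degree-dependent capacities. In target set selection, a vertex cover arises when each unselected vertex needs all of its neighbors, see, e.g., [Che09]. Our contribution is to observe that a uniform loss enforces such a requirement in a network of Goldberg's shape.

**Contributions and overview.** Section 2 recalls the model and states the theorem, which we prove in Section 3. The proof needs no number problem, no auxiliary nodes besides source and sink, and no counting argument. It relies only on the NP-completeness of vertex cover and, for membership in NP, on linear programming. Section 4 treats restricted instances, and Section 5 concludes.

## 2 Flow with Losses and Improvability

### 2.1 Model

An instance consists of a directed graph $G=(V,A)$ with a source $s$, a sink $t$, and arc capacities $u_{ij}$. The nodes in $V':=V\setminus\{s,t\}$ are called *inner nodes*. An inner node $j$ passes on the fraction $p_j$ of its inflow. At cost $c_j$, this fraction can be raised to $p_j+\hat p_j\le 1$. The budget is $B$, and at most $S$ units may leave the source. All data are nonnegative rationals.

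With flow variables $f_{ij}$ and improvement variables $z_j$, the problem reads as follows [GN16, (5)–(10)]:

$$
\begin{aligned}
\text{(FLI)}\quad \max\ & \sum_{(i,t)\in A} f_{it} && && (1)\\
\text{s.t.}\ & \sum_{(s,i)\in A} f_{si}\le S && && (2)\\
& \sum_{j\in V'} c_jz_j\le B && && (3)\\
& (p_j+\hat p_jz_j)\sum_{(i,j)\in A} f_{ij}=\sum_{(j,q)\in A} f_{jq} && \forall j\in V' && (4)\\
& 0\le f_{ij}\le u_{ij} && \forall (i,j)\in A && (5)\\
& z_j\in\{0,1\} && \forall j\in V' && (6)
\end{aligned}
$$

Constraint (3) limits the improvements, and Constraints (4) describe the losses. The *decision problem* asks whether a feasible solution has value at least a given rational $F$. It is *strongly* NP-complete if it is NP-complete even when all numerators and denominators in the input are bounded by a polynomial in $|V|$.

### 2.2 Complexity

The idea of the reduction is as follows. A node of degree $d$ can draw $2d$ units from the source and has to deliver $d$ units to the sink. If it is improved, it loses nothing and can spare one unit for each neighbor. If it is not improved, it passes on a third of its inflow and is short of one unit for each neighbor. Thus, two unimproved nodes cannot be adjacent.

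**Theorem 1.** *The decision problem of FLI is strongly NP-complete, even if $c_j=1$, $p_j=1/3$ and $\hat p_j=2/3$ for all $j\in V'$.*

This contains Theorems 1 and 2 of [GN16].

## 3 Proof of Theorem 1

*Proof.* Once $z$ is fixed, (1)–(5) is a linear program with rational data, which can be solved in polynomial time [Kha79]. Hence $z$ is a certificate, and the problem is in NP.

For hardness, we use the vertex cover problem, which is NP-complete [Kar72]: Given a simple graph $H=(W,E)$ and an integer $k\le |W|$, is there a set of at most $k$ vertices that contains an endpoint of every edge? We may assume that $H$ has no isolated vertices. Let $N(v)$ be the set of neighbors of $v$, and let $d_v:=|N(v)|$.

We take $V':=W$, with $c_v=1$, $p_v=1/3$ and $\hat p_v=2/3$ for all $v\in W$. The arcs are

- $(s,v)$ with capacity $2d_v$ and $(v,t)$ with capacity $d_v$, for each $v\in W$;
- $(v,w)$ and $(w,v)$ with capacity $1$, for each $\{v,w\}\in E$.

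We set $B:=k$, $S:=4|E|$ and $F:=2|E|$. The construction takes polynomial time, and all numbers are polynomially bounded in $|V|$.

Since $S$ is the total capacity leaving $s$, Constraint (2) is redundant. Since $F$ is the total capacity entering $t$, a flow reaches the value $F$ exactly if $f_{vt}=d_v$ for all $v\in W$. The budget admits exactly the sets $C\subseteq W$ of at most $k$ improved nodes. It therefore suffices to show that *improving $C$ allows a flow of value $F$ if and only if $C$ is a vertex cover.*

Let $C$ be a vertex cover. Every node $v$ sends $d_v$ units to $t$. Every node $v\notin C$ receives $2d_v$ units from $s$ and one unit from each neighbor. Every node $v\in C$ receives from $s$ as much as it sends, which is at most $2d_v$. All other arcs are empty. Then (5) holds, and so does (4) at the nodes of $C$. A node $v\notin C$ has no neighbor outside $C$, so it sends flow only to $t$. Its inflow is $3d_v$ and its outflow is $d_v$, as (4) requires.

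Conversely, let $f$ be a flow of value $F$, and let $v\notin C$. By $f_{vt}=d_v$, (4) and (5),

$$
d_v\ \le\ d_v+\sum_{w\in N(v)}f_{vw}\ =\ \frac13\Big(f_{sv}+\sum_{w\in N(v)}f_{wv}\Big)\ \le\ \frac13\,(2d_v+d_v)\ =\ d_v. \tag{7}
$$

Both inequalities are therefore tight, which gives $f_{vw}=0$ and $f_{wv}=1$ for every $w\in N(v)$. If some neighbor $w$ were also outside $C$, the same conclusion for $w$ would give $f_{wv}=0$, a contradiction. Hence $C$ is a vertex cover. □

Note that the proof also applies to the linearized model [GN16, (11)–(19)]. There, the product $z_j\sum_i f_{ij}$ is replaced by a variable $h_j$ with $0\le h_j\le\min\{Mz_j,\sum_i f_{ij}\}$ for a large constant $M$. The flow constructed above remains feasible with $h_j=z_j\sum_i f_{ij}$. Inequality (7) concerns only unimproved nodes, where $h_j=0$ and the two models agree.

## 4 Restricted Instances

This section is not needed for Theorem 1.

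### 4.1 Arbitrary Uniform Losses

The fractions $1/3$ and $1$ were chosen to keep the capacities simple. Since the reduction leaves the input graph intact, it also preserves restrictions on that graph. The following result is proved in Appendix A.

**Theorem 2.** *Fix rationals $0<\alpha<\beta\le 1$. The decision problem of FLI is strongly NP-complete, even if $c_j=1$, $p_j=\alpha$ and $\hat p_j=\beta-\alpha$ for all $j\in V'$, and the simple undirected graph underlying $G-\{s,t\}$ is planar with maximum degree at most three.*

In terms of evacuation, the problem remains hard on planar street networks in which every location has the same small positive risk, provided that evacuees may start and find shelter at every location.

### 4.2 Acyclic Networks

The instances built in [GN16] happen to be acyclic, with $p_j,\hat p_j\in\{0,1\}$. This is not part of the theorem stated there, and our instances do not share it. If these properties are wanted, the usual two-layer covering network provides them. We include the adaptation for completeness and claim no novelty for the construction.

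Take $V':=W\cup E$ with unit costs. Set $(p_e,\hat p_e)=(1,0)$ for $e\in E$ and $(p_v,\hat p_v)=(0,1)$ for $v\in W$. Use arcs $(s,e)$ and $(e,v)$ of capacity $1$ for all $v\in e\in E$, and arcs $(v,t)$ of capacity $d_v$. Let $B:=k$ and $S:=F:=|E|$. A flow has value $F$ exactly if every node $e$ receives one unit and nothing is lost. This is possible exactly if every edge has an improved endpoint.

## 5 Conclusion

We showed that the strong NP-completeness of FLI follows from vertex cover without any gadget nodes. An unimproved node must receive flow from all of its neighbors and cannot send flow to any of them, so the improved nodes cover every edge.

The argument concerns the exact decision problem. We have not determined how well the optimal flow value can be approximated when all inner nodes are identical.

## References

[Che09] N. Chen. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics*, 23(3):1400–1415, 2009.

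[CNRZ18] M. Charikar, Y. Naamad, J. Rexford, and X. K. Zou. Multi-commodity flow with in-network processing. arXiv:1802.09118, 2018.

[GJ77] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32(4):826–834, 1977.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.

[GN16] M. Goerigk and I. A. Ndiaye. Robust flows with losses and improvability in evacuation planning. *EURO Journal on Computational Optimization*, 4:241–270, 2016.

[Gol84] A. V. Goldberg. Finding a maximum density subgraph. Technical Report UCB/CSD-84-171, University of California, Berkeley, 1984.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[Kha79] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

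[KNS⁺99] S. O. Krumke, H. Noltemeier, S. Schwarz, H.-C. Wirth, and R. Ravi. Flow improvement and network flows with fixed costs. In *Operations Research Proceedings 1998*, pages 158–167. Springer, 1999.

[Rad98] T. Radzik. Faster algorithms for the generalized network flow problem. *Mathematics of Operations Research*, 23(1):69–100, 1998.

[Way99] K. D. Wayne. *Generalized Maximum Flow Algorithms.* PhD thesis, Cornell University, 1999.

## A Proof of Theorem 2

*Proof.* Membership in NP was shown in Section 3. Vertex cover is NP-complete on planar graphs of maximum degree three [GJ77], so let $H$ be such a graph, without isolated vertices. Define the positive rational constants

$$
a:=\frac{1+\alpha}{\beta-\alpha},\qquad b:=\alpha(a+1),
$$

which satisfy $\beta a=b+1$. We use the network of Section 3 with $p_v=\alpha$, $\hat p_v=\beta-\alpha$, $u_{sv}=ad_v$, $u_{vt}=bd_v$, $S=2a|E|$ and $F=2b|E|$. All other data are unchanged. The graph underlying $G-\{s,t\}$ is $H$, and all numbers are polynomially bounded because $a$ and $b$ are fixed. As before, (2) is redundant, and a flow has value $F$ exactly if $f_{vt}=bd_v$ for all $v$.

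Let $C$ be a vertex cover, and improve its nodes. Every node $v$ sends $bd_v$ units to $t$. Every node $v\notin C$ receives $ad_v$ units from $s$ and one unit from each neighbor. Every node $v\in C$ receives

$$
\frac{bd_v+|N(v)\setminus C|}{\beta}\ \le\ \frac{(b+1)d_v}{\beta}\ =\ ad_v
$$

units from $s$. All other arcs are empty. Then (5) holds, and so does (4) on $C$. A node $v\notin C$ sends flow only to $t$, so (4) holds there because $\alpha(a+1)d_v=bd_v$.

Conversely, let $f$ have value $F$ when the set $C$ is improved. For $v\notin C$,

$$
bd_v\ \le\ bd_v+\sum_{w\in N(v)}f_{vw}\ =\ \alpha\Big(f_{sv}+\sum_{w\in N(v)}f_{wv}\Big)\ \le\ \alpha(a+1)d_v\ =\ bd_v.
$$

Since $\alpha>0$, this forces $f_{vw}=0$ and $f_{wv}=1$ for all $w\in N(v)$. As in Section 3, no two nodes outside $C$ are adjacent, so $C$ is a vertex cover. □
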